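\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\cN}{\mathcal N}
\newcommand{\cc}{\mathfrak c}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sqri}{sqri}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
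\begin{center}
{\large\bf Fenchel Conjugate Calculus for Set-Valued Mappings into $\R^{\omega_1}$\\ Is Independent of ZFC}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} The Attouch--Brezis qualification condition for the conjugate sum and chain rules of closed convex set-valued mappings does not involve the target space. We ask how much the target matters. Both rules hold for every webbed target. For the product $\R^T$ of real lines they hold when the graphs are linear, but for convex graphs they fail on every infinite-dimensional Banach space once $T$ has the cardinality of the continuum. For any infinite $T$, we prove that each rule for $\R^T$ is equivalent to the open mapping theorem for linear surjections onto Banach spaces from complete spaces defined by $|T|$ seminorms. We then show that for $|T|=\aleph_1$ these statements can be neither proved nor refuted in ZFC, even if $2^{\aleph_0}=\aleph_3$ is assumed.\\[1ex]
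{\bf Key words.} Fenchel conjugate, convex set-valued mapping, coderivative, Robinson--Ursescu theorem, open mapping theorem, independence.\\[1ex]
{\bf AMS subject classifications.} 49J53, 49N15, 46A30, 03E35}

\section{Introduction}

Attouch and Brezis~\cite{AB} showed that, for closed convex functions on a Banach space, the formula for the conjugate of a sum follows from a condition on the domains alone. Behind this lies the convex open mapping theorem of Robinson~\cite{Rob} and Ursescu~\cite{U}. Nam, Sandine, Thieu, and Yen~\cite{NSTY} defined the Fenchel conjugate $F^*$ of a set-valued mapping as the support function of its graph, and they carried the Attouch--Brezis theorem over to this setting. For closed convex mappings $F_1,F_2\colon X\tto Z$ between Banach spaces with $0\in\sqri(\dom F_1-\dom F_2)$, their sum rule reads
\begin{equation}\label{S}
(F_1+F_2)^*(x^*,z^*)=\inf\big\{F_1^*(x_1^*,z^*)+F_2^*(x_2^*,z^*)\;\big|\;x_1^*+x_2^*=x^*\big\}.
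\end{equation}
For closed convex $F\colon X\tto Y$ and $G\colon Y\tto Z$ with $0\in\sqri(\rge F-\dom G)$, their chain rule reads
\begin{equation}\label{C}
(G\circ F)^*(x^*,z^*)=\inf\big\{F^*(x^*,y^*)+G^*(-y^*,z^*)\;\big|\;y^*\in Y^*\big\}.
\end{equation}
Each infimum is attained when it is finite.

Neither qualification condition mentions $Z$, and the formulas test $Z$ with one functional at a time. Indeed, \cite[Theorem~5.3(d)]{NSTY} is stated for Banach spaces $X,Y$ and a locally convex space $Z$, although its proof treats $Z$ as a Banach space too. This leads to our question: \emph{for which target spaces $Z$ are the rules true?} A natural test case is $Z=\R^T$, the target of the mapping $x\mapsto\{z\mid f_t(x)\le z_t,\ t\in T\}$ that describes an infinite system of convex constraints.

The extensions of the Attouch--Brezis theorem known to us rely on Fr\'echet spaces; see Rodrigues~\cite{Rod} and Z\u alinescu~\cite{Z}. They cover $\R^T$ for countable $T$. Heyde and Schrage~\cite{HS} allow a general locally convex target, but they assume a continuity property of the mapping. For linear mappings, the closed graph theorem has two classical extensions beyond Fr\'echet spaces: De Wilde's~\cite{DW} to webbed spaces, and Pt\'ak's~\cite{P} to $B$-complete spaces, which include every $\R^T$. Large products of lines are known to lack the Krein--\v Smulian property, a convex strengthening of $B$-completeness; see \cite{Kel} and \cite[\S34]{Ko}. We know of no study of \eqref{S} or \eqref{C} for such products.

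It turns out that De Wilde's extension passes to convex calculus and Pt\'ak's does not. Writing $\cc=2^{\aleph_0}$, we obtain the following results.
\begin{enumerate}
\item Both rules hold for every webbed space $Z$ (Theorem~\ref{web}).
\item If $|T|\ge\cc$, both rules fail for $Z=\R^T$ on every infinite-dimensional Banach space, even when one of the mappings has full domain (Theorem~\ref{cont}). Thus some assumption on $Z$ is needed in \cite[Theorem~5.3(d)]{NSTY}.
\item For infinite $T$, either rule holds for $\R^T$ if and only if every continuous linear surjection onto a Banach space from a complete space defined by $|T|$ seminorms is open. In that case both rules hold for all these spaces (Theorem~\ref{equiv}).
\item For $|T|=\aleph_1$, the statements in (c) are independent of ZFC, and even of $\mathrm{ZFC}+\cc=\aleph_3$ (Corollary~\ref{indep}).
\end{enumerate}
Result (a) is an adaptation of De Wilde's argument. The main results are (b)--(d), and their most substantial part is the consistency of the rules for an uncountable $T$.

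Section~\ref{s2} fixes the terminology. Section~\ref{s3} reduces both rules to an interior property and treats webbed targets. Products of lines are studied within ZFC in Sect.~\ref{s4}, and the independence proofs occupy Sect.~\ref{s5}. Section~\ref{s6} contains final comments.

\section{Basic Definitions and Preliminaries}\label{s2}

All vector spaces are real, and a \emph{space} is a Hausdorff locally convex space. We put $\N=\{1,2,\ldots\}$ and let $\kappa$ denote an infinite cardinal. A space has \emph{character at most $\kappa$} if its topology is generated by a family $(q_t)_{t<\kappa}$ of seminorms. The space $\R^T$ carries the product topology, so its dual consists of the finitely supported vectors. A set is \emph{somewhere dense} if its closure has an interior point. For a convex set $\Omega$, the inclusion $0\in\sqri\Omega$ means that $0\in\Omega$ and that $\cone\Omega=\{\lambda a\mid\lambda\ge0,\ a\in\Omega\}$ is a closed linear subspace.

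A mapping $F\colon X\tto Z$ is called \emph{closed} or \emph{convex} when its graph is. Following~\cite{NSTY}, its \emph{Fenchel conjugate} is
\[
F^*(x^*,z^*)=\sup\big\{\la x^*,x\ra+\la z^*,z\ra\;\big|\;(x,z)\in\gph F\big\}.
\]
The \emph{coderivative} of a convex mapping at $(\bar x,\bar z)\in\gph F$ is described by \cite[Theorem~3.4]{NSTY}:
\begin{equation}\label{cod}
x^*\in D^*F(\bar x,\bar z)(z^*)\iff F^*(x^*,-z^*)=\la x^*,\bar x\ra-\la z^*,\bar z\ra.
\end{equation}

\begin{definition}
A space $Z$ \emph{supports the sum rule} if \eqref{S} holds on $X^*\times Z^*$ for every Banach space $X$ and all closed convex $F_1,F_2\colon X\tto Z$ with $0\in\sqri(\dom F_1-\dom F_2)$. It \emph{supports the chain rule} if \eqref{C} holds on $X^*\times Z^*$ for all Banach spaces $X,Y$ and all closed convex $F\colon X\tto Y$, $G\colon Y\tto Z$ with $0\in\sqri(\rge F-\dom G)$. In both cases finite infima are required to be attained.
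\end{definition}

Under these qualification conditions no conjugate in \eqref{S} or \eqref{C} takes the value $-\infty$, and the inequalities $\le$ are immediate.

A space $P$ is \emph{webbed} if it has subsets $W_{n_1,\ldots,n_i}$, indexed by finite sequences in $\N$, with two properties. First, $P=\bigcup_nW_n$ and $W_{n_1,\ldots,n_i}=\bigcup_nW_{n_1,\ldots,n_i,n}$. Second, for every sequence $(n_i)$ there are $\rho_i>0$ such that $\sum_i\lambda_ip_i$ converges whenever $p_i\in W_{n_1,\ldots,n_i}$ and $0\le\lambda_i\le\rho_i$. Fr\'echet spaces and their strong duals are webbed. The class is stable under countable products, closed subspaces, continuous linear images, and countable inductive limits; see \cite{DW} and \cite[\S35]{Ko}. In particular, it contains Banach spaces with their weak topologies, their duals with the weak$^*$ topologies, and the spaces of test functions and distributions.

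\section{Calculus Rules: An Interior Property and Webbed Targets}\label{s3}

This section isolates the form of the Robinson--Ursescu theorem that the two rules require, and it gives a criterion for verifying it.

\begin{definition}\label{IP}
A space $P$ has the \emph{interior property} if the following holds. Whenever $C\subset P$ is closed and convex, $L\colon P\to E$ is a continuous linear mapping into a Banach space, and $0\in\sqri L(C)$, the set $L(C)$ is a neighborhood of the origin in $E_0:=\cone L(C)$.
\end{definition}

\begin{remark}\label{red}
In checking this property we may assume that $0\in C$, by translating $C$ by a point of $C\cap\ker L$. We may also assume that $E_0$ is separable. Indeed, if the conclusion fails, take a null sequence in $E_0\setminus L(C)$ and let $E_1$ be its closed linear span. The conclusion then fails for $C\cap L^{-1}(E_1)$, whose image $L(C)\cap E_1$ generates $E_1$.
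\end{remark}

The passage from this property to the calculus rules is the usual separation argument; compare \cite[Sect.~2.7]{Z}.

\begin{lemma}\label{dual}
If $B\times Z\times Z$ has the interior property for every Banach space $B$, then $Z$ supports both rules.
\end{lemma}

\begin{proof}
Let $P$ have the interior property and let $C,L$ be as in Definition~\ref{IP}. Suppose that $p^*\in P^*$ and that $\alpha=\sup\{\la p^*,p\ra\mid p\in C,\ Lp=0\}$ is finite. We claim that there is $e^*\in E^*$ with
\begin{equation}\label{mult}
\la p^*,p\ra-\la e^*,Lp\ra\le\alpha\quad\text{for all }p\in C.
\end{equation}
Fix $p_0\in C\cap\ker L$, and put $\beta=\la p^*,p_0\ra-1$ and $C_0=\{p\in C\mid\la p^*,p\ra\ge\beta\}$. For $p\in C$ and small $\varepsilon>0$ we have $p_0+\varepsilon(p-p_0)\in C_0$. Hence $\cone L(C_0)=E_0$, and $U=L(C_0)$ is a neighborhood of the origin in $E_0$. The convex set
\[
\Theta=\big\{(Lp,r)\;\big|\;p\in C,\ r\le\la p^*,p\ra\big\}\subset E_0\times\R
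\]
contains $U\times(-\infty,\beta]$, and $(0,\alpha)$ is not in its interior. So there is a nonzero $(e^*,\tau)\in E_0^*\times\R$ with $\tau r-\la e^*,e\ra\le\tau\alpha$ on $\Theta$. Clearly $\tau\ge0$. If $\tau=0$, then $e^*\ge0$ on $U$ and thus $e^*=0$, which is impossible. Dividing by $\tau$ and extending $e^*$ to $E$ gives \eqref{mult}.

We may assume that the left-hand side of the rule under consideration is finite. For \eqref{S}, take $C=\gph F_1\times\gph F_2$, and for $p=(x_1,z_1,x_2,z_2)$ let
\[
Lp=x_1-x_2,\qquad \la p^*,p\ra=\la x^*,x_1\ra+\la z^*,z_1+z_2\ra.
\]
Then $\alpha=(F_1+F_2)^*(x^*,z^*)$, and \eqref{mult} says that $F_1^*(x^*-e^*,z^*)+F_2^*(e^*,z^*)\le\alpha$.

The space $B\times Z$ has the interior property as well, since $C$ can be replaced by $C\times\{0\}$. For \eqref{C}, take $C=\gph F\times\gph G$, and for $p=(x,y_1,y_2,z)$ let $Lp=y_1-y_2$ and $\la p^*,p\ra=\la x^*,x\ra+\la z^*,z\ra$. Then $\alpha=(G\circ F)^*(x^*,z^*)$, and \eqref{mult} says that $F^*(x^*,-e^*)+G^*(e^*,z^*)\le\alpha$.
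\end{proof}

The next criterion is a convex version of the successive approximation used by Banach and De Wilde.

\begin{lemma}\label{series}
Let $P$ be any space, and let $C,L,E_0$ be as in Definition~\ref{IP} with $0\in C$. Suppose that there are sets $C_i\subset C$ and numbers $\rho_i>0$, $i\in\N$, such that:
\begin{enumerate}
\item each $L(C_i)$ is somewhere dense in $E_0$;
\item $\sum_i\lambda_ip_i$ converges in $P$ whenever $p_i\in C_i$ and $0\le\lambda_i\le\rho_i$.
\end{enumerate}
Then $L(C)$ is a neighborhood of the origin in $E_0$.
\end{lemma}

\begin{proof}
Let $\overline{L(C_i)}$ contain the ball of $E_0$ with center $a_i$ and radius $r_i>0$. Choose $0<\lambda_i\le\rho_i$ with $\lambda_i(1+\|a_i\|+r_i)\le2^{-i}$, and put $a=\sum_i\lambda_ia_i$. Take any $e_1\in E_0$ with $\|e_1\|<\lambda_1r_1$. If $\|e_i\|<\lambda_ir_i$, then $a_i+e_i/\lambda_i\in\overline{L(C_i)}$, so we can choose $p_i\in C_i$ such that
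\[
e_{i+1}:=e_i-\lambda_i(Lp_i-a_i)\quad\text{satisfies}\quad\|e_{i+1}\|<\lambda_{i+1}r_{i+1}.
\]
The point $p=\sum_i\lambda_ip_i$ belongs to $C$ because $0\in C$, $\sum_i\lambda_i\le1$, and $C$ is closed and convex. Since $e_i\to0$, we have $Lp=a+e_1$. Thus $a$ is an interior point of $L(C)$ in $E_0$. As $-\varepsilon a\in L(C)$ for some $\varepsilon>0$, so is the origin.
\end{proof}

\begin{theorem}\label{web}
Every webbed space has the interior property and supports both rules.
\end{theorem}

\begin{proof}
Let $P$ be webbed, and let $C,L$ be as in Definition~\ref{IP} with $0\in C$. Since $E_0=\bigcup_m mL(C)$, the set $L(C)$ is nonmeager in $E_0$. We can therefore choose $n_1,n_2,\ldots$ successively so that each $C_i=C\cap W_{n_1,\ldots,n_i}$ has a nonmeager image. Lemma~\ref{series} gives the interior property. If $Z$ is webbed, then so is $B\times Z\times Z$, and Lemma~\ref{dual} applies.
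\end{proof}

\section{Calculus Rules: Products of Lines}\label{s4}

We now turn to $Z=\R^T$. Linear graphs cause no difficulty here, for a classical reason that we recall.

\begin{proposition}\label{linear}
Let $Z=\R^T$ with $T$ arbitrary. Both rules hold under their qualification conditions if the graphs of $F_1,F_2$, respectively the graph of $G$, are closed linear subspaces.
\end{proposition}

\begin{proof}
Let $B$ be a Banach space and $M\subset B\times\R^T$ a closed subspace. Let $b$ lie in the closure of the projection of $M$ to $B$. For $(b^*,v)\in M^\perp$, the number $-\la b^*,b\ra$ depends only on $v$, and it does so linearly. Every linear functional on a subspace of $(\R^T)^*$ is the evaluation at some $z\in\R^T$. For this $z$, the pair $(b,z)$ annihilates $M^\perp$ and so belongs to $M$. Thus the projection of $M$ is closed.

Apply this to $M=\{((x,\la z^*,z\ra),z)\mid(x,z)\in\gph F_i\}$. We see that $z^*\circ F_i\colon X\tto\R$ is closed, and likewise $z^*\circ G$. The rules for these mappings, evaluated at $(x^*,1)$, are \eqref{S} and \eqref{C}.
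\end{proof}

Projections of closed convex sets, in contrast, are arbitrary. The construction below borrows from Choquet~\cite{Ch} the idea of making a set of positive measures weakly complete by testing it against rapidly growing functions.

\begin{lemma}\label{lift}
If $|T|\ge\cc$, then every nonempty convex set $A\subset\R^\N$ is the projection of a closed convex subset of $\R^\N\times\R^T$.
\end{lemma}

\begin{proof}
Choose a surjection $(a_n)_{n\in\N}\colon[0,1]\to A$. Let $\mathcal G$ consist of all real functions on $[0,1]$ with at most one point of discontinuity, together with the powers $a_n^k$ for $n,k\in\N$. This family is closed under squaring and has cardinality $\cc$. Since surplus coordinates can be set to zero, we may take $T=\mathcal G$. Put
\[
C=\big\{\big((\mu(a_n))_{n\in\N},(\mu(g))_{g\in\mathcal G}\big)\;\big|\;\mu\text{ is a finitely supported probability on }[0,1]\big\}.
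\]
This convex set projects onto $A$. To see that it is closed, let $(\mu_\iota)$ be a net of such probabilities with $\mu_\iota(g)\to\ell(g)\in\R$ for all $g\in\mathcal G$. The net converges weakly to a Borel probability $\mu$, and $\mu(g)\le\ell(g)<\infty$ for every nonnegative lower semicontinuous $g\in\mathcal G$.

Suppose that the support $\Delta$ of $\mu$ has an accumulation point $t$. Then there are continuous $g_n\ge0$ with $\mu(g_n)=1$ whose supports are pairwise disjoint and tend to $t$. The function $g=\sum_ng_n$ is finite, lower semicontinuous, and continuous off $t$, while $\mu(g)=\infty$. This contradiction shows that $\Delta$ is finite.

For $t\in\Delta$ define $h_t\in\mathcal G$ by $h_t(s)=1/|s-t|$ for $s\ne t$ and $h_t(t)=0$. For every $\varepsilon>0$,
\[
\mu_\iota(\{t\})\ge\mu_\iota\big((t-\varepsilon,t+\varepsilon)\big)-\varepsilon\mu_\iota(h_t).
\]
Hence $\liminf_\iota\mu_\iota(\{t\})\ge\mu(\{t\})$. As all the measures are probabilities, $\mu_\iota\to\mu$ in total variation. By the Cauchy--Schwarz inequality,
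\[
|\mu_\iota(g)-\mu(g)|^2\le\|\mu_\iota-\mu\|\,\big(\mu_\iota(g^2)+\mu(g^2)\big)\to0\quad\text{for all }g\in\mathcal G.
\]
So $\ell(g)=\mu(g)$ on $\mathcal G$, and the limit point belongs to $C$.
\end{proof}

This lemma lets us place a discontinuous linear functional inside a closed convex mapping.

\begin{theorem}\label{cont}
Let $|T|\ge\cc$ and let $X$ be an infinite-dimensional Banach space. There exist a closed convex mapping $G\colon X\tto\R^T$ with $\dom G=X$ and a coordinate functional $z^*$ such that $z^*\circ G$ is a single-valued discontinuous linear functional. At $(0,z^*)$, the left-hand side is $0$ and the right-hand side is $\infty$ in each of the following cases:
\begin{enumerate}
\item in \eqref{S}, with $F_1=G$ and $\gph F_2=\{(0,0)\}$;
\item in \eqref{C}, with $Y=X$ and $F(x)=\{0\}$ for all $x\in X$.
\end{enumerate}
\end{theorem}

\begin{proof}
A linearly independent sequence in $X^*$ defines a continuous linear mapping $R\colon X\to\R^\N$ of infinite rank. Choose unit vectors $x_n$ with linearly independent images, and a linear functional $f$ on $\R^\N$ with $f(Rx_n)=n$. Fix $t_0\in T$. By Lemma~\ref{lift}, applied to $\gph f\subset\R^\N\times\R$ and $T\setminus\{t_0\}$, there is a closed convex set $C\subset\R^\N\times\R^T$ with $\{(u,z_{t_0})\mid(u,z)\in C\}=\gph f$. Define
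\[
G(x)=\{z\in\R^T\mid(Rx,z)\in C\},\qquad\la z^*,z\ra=z_{t_0}.
\]
Then $G$ is closed and convex, $\dom G=X$, and $z^*\circ G=f\circ R$. Both left-hand sides equal $f(R0)=0$. For every $x^*\in X^*$ the linear functional $x^*+f\circ R$ is nonzero, so $G^*(x^*,z^*)=\infty$.
\end{proof}

The second main result of this section identifies the exact strength of the rules for $\R^T$. Although this space never obstructs a linear problem, its convex calculus detects the linear obstructions in all complete spaces of the same character.

\begin{theorem}\label{equiv}
Let $|T|=\kappa$. The following statements are equivalent:
\begin{enumerate}
\item $\R^T$ supports the sum rule.
\item $\R^T$ supports the chain rule.
\item Every continuous linear surjection from a complete space of character at most $\kappa$ onto a Banach space is open.
\item Every sequentially complete space of character at most $\kappa$ has the interior property.
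\item Every sequentially complete space of character at most $\kappa$ supports both rules.
\end{enumerate}
If they fail, then each rule has a counterexample in $\R^T$ with left-hand side $0$ and right-hand side $\infty$.
\end{theorem}

\begin{proof}
Lemma~\ref{dual} shows that (d) implies (e), and (e) contains (a) and (b).

Assume (c). Let $P$ be sequentially complete with generating seminorms $(q_t)_{t\in T}$, and let $C,L$ be as in Definition~\ref{IP} with $0\in C$. Let $\Gamma$ be the set of pairs $\gamma=(p_\gamma,p'_\gamma)\in C\times C$ with $Lp'_\gamma=-Lp_\gamma$. Let $\Lambda$ be the space of all $a\in\R^\Gamma$ for which the norms
\[
\|a\|_t=\sum_{\gamma\in\Gamma}|a_\gamma|\big(1+\|Lp_\gamma\|+q_t(p_\gamma)+q_t(p'_\gamma)\big),\quad t\in T,
\]
are finite. With these norms $\Lambda$ is complete, being the diagonal in a product of weighted $\ell_1$-spaces. The mapping $Ma=\sum_\gamma a_\gamma Lp_\gamma$ from $\Lambda$ to $E_0$ is continuous. It is onto because, for each $e\in E_0$, we have $\pm\varepsilon e\in L(C)$ when $\varepsilon>0$ is small. By (c), the image of $U=\{a\in\Lambda\mid\sum_\gamma|a_\gamma|\le1\}$ is a neighborhood of the origin in $E_0$. For $a\in U$, the series $\sum_\gamma(a_\gamma^+p_\gamma+a_\gamma^-p'_\gamma)$ has countably many nonzero terms and converges absolutely to a point $p\in C$ with $Lp=Ma$. Thus $M(U)\subset L(C)$, which proves (d).

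Now suppose that (c) fails. Let $P$ be complete with generating seminorms $(q_t)_{t\in T}$, and let $L\colon P\to E$ be a continuous linear surjection onto a Banach space that is not open. For some continuous seminorm $q$ on $P$, the seminorm $\bar q(e)=\inf\{q(p)\mid Lp=e\}$ is unbounded on the unit ball of $E$. Weakly bounded sets in the seminormed space $(E,\bar q)$ are bounded. Hence there is a linear functional $\varphi$ with $|\varphi|\le\bar q$ that is unbounded on this ball. So $\varphi$ is discontinuous on $E$, while $\varphi\circ L$ is continuous on $P$.

This time let $\Gamma=\{p\in P\mid\|Lp\|\le1,\ |\varphi(Lp)|\le1\}$, and let $X=\ell_1(\Gamma)$. For $a\in X$ put
\[
Ma=\sum_{p\in\Gamma}a_pLp,\qquad\psi(a)=\sum_{p\in\Gamma}a_p\varphi(Lp),\qquad f_t(a)=\sum_{p\in\Gamma}|a_p|q_t(p).
\]
Then $M\colon X\to E$ is bounded, $\psi\in X^*$, and each $f_t\colon X\to[0,\infty]$ is convex and lower semicontinuous. Therefore
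\[
G(a)=\{z\in\R^T\mid f_t(a)\le z_t\text{ for all }t\in T\}
\]
defines a closed convex mapping. Its domain is a linear subspace containing all finitely supported vectors. It follows that
\begin{equation}\label{Gstar}
G^*(0,0)=0\quad\text{and}\quad G^*(x^*,0)=\infty\ \text{ for }x^*\ne0.
\end{equation}
It also follows that $M(\dom G)=E$, and so $\dom G-N=X$ for $N=\ker M$.

If $a\in\dom G$, then $\sum_pa_pp$ converges in $P$. Applying $L$ and $\varphi\circ L$ to this series gives $\psi(a)=\varphi(Ma)$. Hence $\psi$ vanishes on $N\cap\dom G$. It does not vanish on $N$. Otherwise $\psi=e^*\circ M$ for some $e^*\in E^*$ by Banach's open mapping theorem, and then $\varphi=e^*$ would be continuous.

Take $F_1=G$ and $\gph F_2=N\times\{0\}$. At $(\psi,0)$ the left-hand side of \eqref{S} is $0$, and by \eqref{Gstar} the right-hand side is $F_2^*(\psi,0)=\infty$. Similarly, let $F\colon N\to X$ be the inclusion. At $(\psi|_N,0)$ the left-hand side of \eqref{C} is $0$ and the right-hand side is $F^*(\psi|_N,0)=\infty$. Thus (a) and (b) both fail.
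\end{proof}

\begin{remark}\label{coder}
We may add to Theorem~\ref{equiv} the validity for $Z=\R^T$, under the same qualification conditions, of either coderivative rule
\begin{align*}
D^*(F_1+F_2)(\bar x,\bar z_1+\bar z_2)&=D^*F_1(\bar x,\bar z_1)+D^*F_2(\bar x,\bar z_2),\\
D^*(G\circ F)(\bar x,\bar z)&=D^*F(\bar x,\bar y)\circ D^*G(\bar y,\bar z).
\end{align*}
Their derivations in \cite[Theorems~6.1 and~6.3]{NSTY} use only \eqref{cod} and the conjugate rules with attainment. Conversely, in our counterexamples the supremum defining the left-hand side is attained. By \eqref{cod}, the coderivative rule at a maximizer would make the right-hand side finite.
\end{remark}

\section{Calculus Rules: Independence Results}\label{s5}

Theorems~\ref{web} and~\ref{cont} leave the range $\aleph_0<|T|<\cc$. In this section we first derive the rules from a statement about arbitrary functions on the Baire space $\cN=\N^\N$, and then we force that statement. For a finite sequence $u$ in $\N$, let $[u]$ be the set of its extensions in $\cN$.

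\begin{definition}
$\mathrm B(\kappa)$ is the following statement: for any functions $w_t\colon\cN\to\N$, $t<\kappa$, there are somewhere dense sets $D_1\supset D_2\supset\cdots$ in $\cN$ such that each $w_t$ is bounded on some $D_i$.
\end{definition}

For $\kappa=\aleph_0$ this follows from the Baire category theorem. The statement is modeled on Blumberg's theorem~\cite{Bl} that every real function on $\R$ has a continuous restriction to a dense set.

\begin{proposition}\label{Bsuff}
If $\mathrm B(\kappa)$ holds, then so do all statements of Theorem~\ref{equiv}.
\end{proposition}

\begin{proof}
We verify (d). Let $P$ be sequentially complete with generating seminorms $(q_t)_{t<\kappa}$, and let $C,L$ be as in Definition~\ref{IP}. By Remark~\ref{red}, assume that $0\in C$ and that the unit ball of $E_0$ has a dense sequence $(d_n)$. The mapping $\pi(s)=\sum_k2^{-k}d_{s(k)}$ from $\cN$ to $E_0$ is continuous. Each $\pi([u])$ contains a set of the form $\{a+2^{-k}d_n\mid n\in\N\}$. Hence $\pi$ takes somewhere dense sets to somewhere dense sets.

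For $s\in\cN$ choose $m(s)\in\N$ and $p(s)\in C$ with $m(s)Lp(s)=\pi(s)$. Apply $\mathrm B(\kappa)$ to $m$ and to the functions $s\mapsto1+\lceil q_t(p(s))\rceil$. After discarding finitely many of the resulting sets $D_i$, we have $m\le m_0$ on $D_1$ for some $m_0\in\N$. Put
\[
C_i=\Big\{\frac{m(s)}{m_0}\,p(s)\;\Big|\;s\in D_i\Big\}\subset C.
\]
Then $L(C_i)=\pi(D_i)/m_0$ is somewhere dense. The sets $C_i$ decrease and each $q_t$ is bounded on one of them, so every sequence $(p_i)$ with $p_i\in C_i$ is bounded in $P$. By sequential completeness, Lemma~\ref{series} applies with $\rho_i=2^{-i}$.
\end{proof}

We use the basic theory of forcing as presented in \cite{J,Ku}. A preordered set is \emph{$\sigma$-centered} if it is a countable union of subsets in each of which any finitely many elements have a common extension. Let $\mathrm{MA}_\kappa^\sigma$ denote Martin's axiom for such sets: any $\kappa$ dense subsets are met by a single filter. The next lemma is a routine consequence of this axiom; compare~\cite{GM}.

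\begin{lemma}\label{select}
Assume $\mathrm{MA}_\kappa^\sigma$. Let $(S_i)_{i\in I}$ be a countable family of countable sets. Suppose that, for each $i$, the sets $S_{i,t}\subset S_i$, $t<\kappa$, have the finite intersection property. Then there is $f\in\prod_iS_i$ such that, for each $t$, we have $f(i)\in S_{i,t}$ for all but finitely many $i$.
\end{lemma}

\begin{proof}
Consider the pairs $(g,A)$, where $g$ is a finite partial choice function for $(S_i)$ and $A\subset\kappa$ is finite. Let $(g',A')$ extend $(g,A)$ if $g'\supset g$, $A'\supset A$, and $g'(i)\in S_{i,t}$ for all $i\in\dom g'\setminus\dom g$ and $t\in A$. The pairs with a given $g$ form a centered set. Each requirement $i\in\dom g$ or $t\in A$ defines a dense set. A filter meeting all these sets yields $f$.
\end{proof}

Let us describe the model. In the ground model $V$, fix $\kappa$ and put $\theta=(2^\kappa)^+$. Then $\theta$ is regular, $\theta^\kappa=\theta$, and $\Sigma=\{\delta<\theta\mid\operatorname{cf}\delta=\kappa^+\}$ is stationary. We use the construction of Solovay and Tennenbaum (see \cite{ST} or \cite[Chapter~VIII]{Ku}), restricted to $\sigma$-centered orders of size at most $\kappa$, with the bookkeeping done at the stages outside $\Sigma$. It gives a finite support ccc iteration $\mathbb P$ of length $\theta$ with the following properties.
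\begin{enumerate}[label={\rm(P\arabic*)}]
\item At each stage $\delta\in\Sigma$ the iterand is Cohen forcing, consisting of the finite sequences in $\N$. It adds a point $c_\delta\in\cN$.
\item At every stage $\xi$ the iterand is a preorder on a set $Q_\xi\in V$ of size at most $\kappa$. There is a coloring $\chi_\xi\colon Q_\xi\to\N$ in $V$ such that any finitely many elements of one color are forced to have a common extension.
\item The generic extension $V[H]$ satisfies $\mathrm{MA}_\kappa^\sigma$ and $\cc=\theta$.
\end{enumerate}
To arrange (P2), use an injective coloring at the Cohen stages. At the other stages take $Q_\xi=\N\times\kappa$ and let $\{n\}\times\kappa$ list the $n$th centered piece, with repetitions.

Call $p\in\mathbb P$ \emph{plain} if it is a finite function whose values $p(\xi)$ are canonical names for elements of $Q_\xi$. Induction on the largest element of the support shows that the plain conditions are dense.

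The following lemma is the main step. Its proof applies the familiar technique of thinning out a long sequence of names, and it keeps track of the colors so that the resulting copies of conditions can be combined.

\begin{lemma}\label{main}
In $V[H]$, let $w_t\colon\cN\to\N$, $t<\kappa$, be arbitrary functions. There exist a countable set $S\subset\cN$, numbers $b_t\in\N$, and for each $j\in\N$ a set $K_j\subset\kappa$ and a finite sequence $u_j$, such that:
\begin{enumerate}
\item every finite subset of $\kappa$ is contained in some $K_j$;
\item if $A\subset K_j$ is finite and $u$ extends $u_j$, then some $s\in S\cap[u]$ satisfies $w_t(s)=b_t$ for all $t\in A$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first work in $V$, with a name $\dot w$ for the family that is forced to denote a family of this kind. For $\delta\in\Sigma$ and finite $A\subset\kappa$, choose a maximal antichain $\{p^\delta_{A,k}\mid k\in\N\}$ of plain conditions that have $\delta$ in their domains and decide $\dot w_t(\dot c_\delta)$ for all $t\in A$. Let $J_\delta$ be the union of their domains over all $A$ and $k$. Then $|J_\delta|\le\kappa$, and we fix an injection $e_\delta\colon J_\delta\to\kappa$. Define the \emph{type} of $p=p^\delta_{A,k}$ to be the quadruple consisting of the restriction $p|_\delta$, the finite sequence $p(\delta)$, the tuple of decided values, and the finite partial function
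\[
\big\{\big(e_\delta(\xi),\chi_\xi(p(\xi))\big)\;\big|\;\xi\in\dom p,\ \xi>\delta\big\}
\]
from $\kappa$ to $\N$.

The set $J_\delta\cap\delta$ is bounded in $\delta$, because $\operatorname{cf}\delta=\kappa^+$. By Fodor's lemma there is $\gamma<\theta$ such that $J_\delta\cap\delta\subset\gamma$ for stationarily many $\delta$. Since $|\gamma|\le2^\kappa$, at most $2^\kappa$ types occur for these $\delta$. So there are at most $(2^\kappa)^\kappa<\theta$ possibilities for the mapping that sends $(A,k)$ to the type of $p^\delta_{A,k}$. One possibility occurs for unboundedly many $\delta$. Among these choose $\delta_1<\delta_2<\cdots$ with $J_{\delta_n}\subset\delta_{n+1}$.

Now pass to $V[H]$, and put
\[
S=\{c_{\delta_n}\mid n\in\N\},\qquad b_t=w_t(c_{\delta_1}).
\]
For each finite $A\subset\kappa$ choose $k(A)$ with $p^{\delta_1}_{A,k(A)}\in H$, and write $p^n_A=p^{\delta_n}_{A,k(A)}$. The type of $p^n_A$ does not depend on $n$. It has the form $(r_A,v_A,(b_t)_{t\in A},\tau_A)$ with $r_A\in H$.

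As $\kappa\le\cc$, the product $\N^\kappa$ is separable by the Hewitt--Marczewski--Pondiczery theorem. Each $\tau_A$ is thus a restriction of a member of a fixed countable subset of $\N^\kappa$. Hence the finite subsets of $\kappa$ can be covered by nonempty classes $\mathcal A_j$, $j\in\N$, such that for $A\in\mathcal A_j$ all the $v_A$ equal one sequence $u_j$ and all the $\tau_A$ are restrictions of one function. Put $K_j=\bigcup\mathcal A_j$. Then (a) holds.

To prove (b), cover $A$ by sets $A_1,\ldots,A_m\in\mathcal A_j$, and take $r\in H$ extending $r_{A_1},\ldots,r_{A_m}$. Let $\mathcal D$ be the set of conditions that, for some $n$, extend $p^n_{A_1},\ldots,p^n_{A_m}$ and force $\dot c_{\delta_n}\in[u]$. Its definition involves only finitely many pairs $(A_l,k(A_l))$, so $\mathcal D\in V$. We claim that $\mathcal D$ is dense below $r$.

Let $r'$ extend $r$. Its support is finite, so it misses $[\delta_n,\delta_{n+1})$ for some $n$. Define $r''$ to agree with $r'$ outside this interval, and put $r''(\delta_n)=u$. If $\xi>\delta_n$ lies in the domain of some $p^n_{A_l}$, then $\xi<\delta_{n+1}$. Those values $p^n_{A_l}(\xi)$ that are defined have the same color, because the functions $\tau_{A_l}$ are compatible. By (P2), we can let $r''(\xi)$ be a name for a common extension of these values. Then $r''$ extends $r'$. It also extends each $p^n_{A_l}$, since $p^n_{A_l}|_{\delta_n}=r_{A_l}$ and $p^n_{A_l}(\delta_n)=u_j$. Thus $r''\in\mathcal D$, and the claim follows.

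Consequently $H$ meets $\mathcal D$. For the corresponding $n$, the point $s=c_{\delta_n}$ lies in $[u]$ and satisfies $w_t(s)=b_t$ for all $t\in A_1\cup\cdots\cup A_m$.
\end{proof}

We can now show that the rules are consistent for any prescribed number of coordinates.

\begin{theorem}\label{pos}
For every infinite cardinal $\kappa$, the ccc extension $V[H]$ satisfies $\mathrm B(\kappa)$. Hence it satisfies all statements of Theorem~\ref{equiv}.
\end{theorem}

\begin{proof}
Given $(w_t)_{t<\kappa}$, take the objects provided by Lemma~\ref{main}. Let $I$ be the set of pairs $i=(j,u)$ with $u$ extending $u_j$, and put $S_i=S\cap[u]$. Let $S_{i,t}=\{s\in S_i\mid w_t(s)=b_t\}$ if $t\in K_j$, and $S_{i,t}=S_i$ otherwise. By Lemma~\ref{main}(b), Lemma~\ref{select} gives a function $f$. The set $R_j=\{f(j,u)\mid u\text{ extends }u_j\}$ is dense in $[u_j]$. For fixed $t$, the function $w_t$ equals $b_t$ at all but finitely many points of
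\begin{equation}\label{union}
\bigcup\{R_j\mid j\in\N,\ t\in K_j\},
\end{equation}
so it is bounded on this set.

By Lemma~\ref{main}(a), we can apply Lemma~\ref{select} again, with $I=S_i=\N$ and $S_{i,t}=\{j\mid t\in K_j\}$. We obtain a sequence $(j_i)$ such that each $t$ belongs to $K_{j_i}$ for all large $i$. The sets $D_i=\bigcup_{l\ge i}R_{j_l}$ are decreasing and somewhere dense. For each $t$ they are eventually contained in \eqref{union}. This proves $\mathrm B(\kappa)$, and Proposition~\ref{Bsuff} gives the rest.
\end{proof}

A large continuum is not enough by itself, as Cohen's model shows.

\begin{theorem}\label{neg}
Let $\theta$ be an infinite cardinal with $\theta^{\aleph_0}=\theta$. In the extension by $\theta$ Cohen reals, where $\cc=\theta$, no space $\R^T$ with $T$ uncountable supports either rule.
\end{theorem}

\begin{proof}
It suffices to refute Theorem~\ref{equiv}(c) for $\kappa=\aleph_1$. Present the forcing as the set of finite partial functions from $\omega_1\times\theta$ to $\N$, and let $w$ be the generic function. In the extension, let $P$ be the complete space of all $a\in\R^\theta$ for which the norms $\sum_{\gamma<\theta}|a_\gamma|w(t,\gamma)$, $t<\omega_1$, are finite.

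Suppose that $a\in\R^\theta$ has infinite support. Choose distinct points $\gamma_n$ of the support and integers $m_n\ge1/|a_{\gamma_n}|$. By the ccc, the sequence $(\gamma_n,m_n)_n$ belongs to $V[w|_{t\times\theta}]$ for some $t<\omega_1$. The function $w(t,\cdot)$ is generic over this model, so $w(t,\gamma_n)\ge m_n$ for infinitely many $n$. Thus $a\notin P$, and $P$ consists exactly of the finitely supported vectors.

Let $(h_\gamma)_{\gamma<\theta}$ be a Hamel basis of $\ell_2$ consisting of unit vectors. Then $a\mapsto\sum_\gamma a_\gamma h_\gamma$ is a continuous linear bijection from $P$ onto $\ell_2$. If it were open, all coordinate functionals of the basis would be continuous. The vector $\sum_{n\in\N}2^{-n}h_n$ would then have infinitely many nonzero coordinates, which is impossible.
\end{proof}

\begin{corollary}\label{indep}
Suppose that ZFC is consistent. Each of the following statements is independent of $\mathrm{ZFC}+\cc=\aleph_3$:
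\begin{enumerate}
\item $\R^{\omega_1}$ supports the sum rule.
\item $\R^{\omega_1}$ supports the chain rule.
\item Every continuous linear surjection from a complete space of character at most $\aleph_1$ onto a Banach space is open.
\end{enumerate}
Moreover, each of the two rules for the fixed spaces $X=Y=\ell_2$ and $Z=\R^{\omega_1}$ is independent of ZFC.
\end{corollary}

\begin{proof}
Start from a model of GCH, where $(2^{\aleph_1})^+=\aleph_3=\aleph_3^{\aleph_0}$. Apply Theorem~\ref{pos} with $\kappa=\aleph_1$, and Theorem~\ref{neg} with $\theta=\aleph_3$. Both extensions preserve cardinals and satisfy $\cc=\aleph_3$. The three statements hold in the first and fail in the second. The rules for $\ell_2$ hold in the first extension, and they fail under the continuum hypothesis by Theorem~\ref{cont}.
\end{proof}

\section{Concluding Remarks}\label{s6}

The target space affects conjugate calculus even though it is absent from the qualification conditions. Webbed targets are always safe. For $\R^T$, the rules are true when $T$ is countable, false when $|T|\ge\cc$, and undecidable when $|T|=\aleph_1$. By Remark~\ref{coder}, the same holds for the coderivative rules. In particular, closedness of the graphs and the Attouch--Brezis condition do not suffice for mappings into $\R^{[0,1]}$.

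Our positive model for $\aleph_1$ coordinates has $\cc\ge\aleph_3$, and the continuum hypothesis rules out a positive answer. We do not know whether the statements of Corollary~\ref{indep}(a)--(c) are consistent with $\cc=\aleph_2$.

\end{document}
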